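# The continuous Gauss–Newton method with the discrepancy principle under a relaxed cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse the evolution equation of Gauss–Newton type for nonlinear inverse problems under a single local condition, with cone constant $\eta$, which contains both the tangential cone condition and range invariance. The regularization parameter decays at a relative rate of at most $c_\alpha$, and the initial error is small and orthogonal to the null space of the derivative at the solution. If $2\eta+c_\alpha<1$, the discrepancy principle with any $\tau>(1-\eta^2)^{-1/2}$ gives convergence and, under source conditions, order optimal rates up to $O(\sqrt\delta)$. If the stopping rule also tests the velocity, $\eta^2+c_\alpha<1$ suffices. Examples show that the threshold for $\tau$ cannot be lowered, that $c_\alpha=1$ cannot be admitted, and that the result fails for the iteratively regularized Gauss–Newton method.

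**Keywords:** nonlinear inverse problems; continuous Gauss–Newton method; discrepancy principle; tangential cone condition; range invariance

**AMS Subject Classifications:** 65J15; 65J20; 47J06

## 1. Introduction

Let $F:D(F)\subset X\to Y$ be a Fréchet differentiable operator between real Hilbert spaces. We want to approximate a solution $x^\dagger$ of the ill-posed equation

$$F(x)=y \tag{1.1}$$

from data $y^\delta$ with a known error bound $\delta>0$,

$$\|y^\delta-y\|\le\delta. \tag{1.2}$$

The continuous regularized Gauss–Newton method follows the solution $x=x^\delta(t)$ of

$$\dot x=-\big(\alpha(t)I+F'(x)^*F'(x)\big)^{-1}\big[F'(x)^*(F(x)-y^\delta)+\alpha(t)(x-x_0)\big],\qquad x(0)=x_0. \tag{1.3}$$

Given $\tau>1$, the discrepancy principle stops it at the first time $t=t_\delta$ with

$$\|F(x^\delta(t))-y^\delta\|\le\tau\delta. \tag{1.4}$$

Throughout, $\alpha$ is a positive $C^1$ function on $[0,\infty)$ such that

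$$0\le c(t):=-\frac{\alpha'(t)}{\alpha(t)}\le c_\alpha,\qquad \lim_{t\to\infty}\alpha(t)=0. \tag{1.5}$$

In particular $c_\alpha>0$. We write $B_\rho$ for the open ball of radius $\rho<\infty$ about $x^\dagger$, and assume that $B_\rho\subset D(F)$ and

$$F' \text{ is locally Lipschitz on } B_\rho,\qquad \|F'(x)\|\le\sqrt{\alpha(0)}\quad\text{on } B_\rho. \tag{1.6}$$

The second requirement is a scaling. We put $e_0=x_0-x^\dagger$, $T=F'(x^\dagger)$ and $A=T^*T$.

Equation (1.3) was studied by Airapetyan, Ramm and Smirnova [1] and, with stopping rules for noisy data, by Kaltenbacher, Neubauer and Ramm [12]. The result closest to ours is due to Jin [7, Theorem 4.3]. It assumes

$$\|(F'(x)-F'(z))w\|\le K_0\|x-z\|\|F'(z)w\|+K_1\|F'(z)(x-z)\|\|w\| \tag{1.7}$$

for $x,z\in B_\rho$ and $w\in X$, together with $c_\alpha\le1/2$ and a bound on $(K_0+K_1)\|e_0\|$ that depends on $\tau$. It gives convergence for $e_0\in\mathcal N(T)^\perp$, and the rate $O(\delta^{2\nu/(1+2\nu)})$ for $e_0\in\mathcal R(A^\nu)$ with $0<\nu\le1/2$.

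More is known about the Euler discretization of (1.3) with unit step, which is Bakushinskii's iteratively regularized Gauss–Newton method [2]. For its termination by the discrepancy principle see [8–10]. Two further hypotheses are common in its analysis. The first is the tangential cone condition [3],

$$\|F(x)-F(z)-F'(z)(x-z)\|\le\eta\|F(x)-F(z)\|, \tag{1.8}$$

which follows locally from (1.7). For small $\eta$, Hohage and Werner [5] obtain rates with a priori and Lepskiĭ-type stopping rules. For $\eta<1/3$ and large $\tau$, Kaltenbacher and Previatti de Souza [13] obtain subsequential convergence, without rates, with the discrepancy principle.

The second hypothesis is range invariance: for $x,z\in B_\rho$ and $w\in X$ there is $k\in X$ with

$$(F'(x)-F'(z))w=F'(z)k,\qquad \|k\|\le K_2\|x-z\|\|w\|. \tag{1.9}$$

It covers problems with partial observations for which (1.8) fails. Under (1.9), Jin [6] proves optimal rates for $0<\nu\le1$, using a weighted residual in place of (1.4) and a large $\tau$. Kaltenbacher [11] proves rates under a related condition for methods built on the resulting factorization of $F$, with a priori parameter choices.

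We replace (1.7), (1.8) and (1.9) by one weaker assumption. We say that $F$ satisfies the *relaxed cone condition* on $B_\rho$, with constants $0\le\eta<1$ and $K\ge0$, if for all $x,z\in B_\rho$, one of which equals $x^\dagger$, there is $h\in X$ such that

$$\|F(x)-F(z)-F'(z)h\|\le\eta\|F(x)-F(z)\|,\qquad \|h-(x-z)\|\le K\|x-z\|^2. \tag{1.10}$$

Condition (1.8) gives (1.10) with $K=0$, and (1.9) gives it with $\eta=0$. It also holds for every operator that becomes linear after smooth local changes of variables in $X$ and $Y$. Such operators may violate both (1.8) and (1.9).

Besides $t_\delta$, we consider the first time $t=\hat t_\delta$ at which

$$\max\big\{\|F(x^\delta(t))-y^\delta\|^2,\;Q(t)\big\}\le\tau^2\delta^2,\qquad Q:=\|F'(x^\delta)\dot x^\delta\|^2+\alpha\|\dot x^\delta\|^2. \tag{1.11}$$

Errors are measured against

$$\mathcal E(\delta):=\inf_{\beta>0}\Big(\psi(\beta)+\frac{\delta^2}{\beta}\Big)^{1/2},\qquad \psi(\beta):=\beta\langle(\beta I+A)^{-1}e_0,e_0\rangle. \tag{1.12}$$

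Our main result, Theorem 4.1, bounds the error by a multiple of $\mathcal E(\delta)$ under (1.10), for $x_0$ close to $x^\dagger$ and $\tau>(1-\eta^2)^{-1/2}$. It holds at $t_\delta$ if $2\eta+c_\alpha<1$, and at $\hat t_\delta$ if $\eta^2+c_\alpha<1$. In particular, the ordinary discrepancy principle is order optimal for $0<\nu\le1/2$ under range invariance, for every $\tau>1$ and $c_\alpha<1$. This has no counterpart for Bakushinskii's iteration, which can fail to converge in the same setting (Example 5.3). The theorem also improves [7] under (1.7) itself: every $c_\alpha<1$ is allowed, and the smallness condition on $e_0$ becomes explicit and independent of $\tau$.

The proof in [7] compares the noisy and the noise-free trajectories. We use energy estimates on the noisy trajectory alone. Testing the linearized Tikhonov functional with the exact solution is a device taken from the discrete theory [5,10,13], and Lemma 2.1 is a variational source condition in the spirit of [4]. Strengthened discrepancy principles, different from (1.11), are used in [10]. The main new ingredients are condition (1.10), the functional in Proposition 2.3 and the termination argument in Lemma 3.1.

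Section 2 contains the energy estimates, and Section 3 shows that the stopping times exist. The main theorem is proved in Section 4. Section 5 gives an application and three counterexamples. The letter $C$ denotes constants that depend only on $\eta$ and $c_\alpha$ in Section 2. In Sections 3 and 4 they may also depend on $\tau$ and on the number $\eta_0$ introduced there.

## 2. Energy estimates

In Sections 2 and 3 we assume (1.2), (1.5), (1.6), (1.10), $\|e_0\|<\rho$ and

$$\kappa:=K\rho\le1/8.$$

By (1.6), equation (1.3) has a unique maximal $C^1$ solution $x(t)=x^\delta(t)$ in $B_\rho$, defined on an interval $[0,t_{\max})$. Its velocity is bounded on bounded time intervals. Hence, if $t_{\max}<\infty$, then $x(t)$ has a limit as $t\to t_{\max}$, and this limit lies on $\partial B_\rho$. All estimates in this section hold on $[0,t_{\max})$.

We write

$$e=x(t)-x^\dagger,\qquad r=F(x(t))-y^\delta,\qquad T_t=F'(x(t)),$$

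and

$$N=\frac{\|r\|^2}{\alpha}+\|e\|^2,\qquad V=N-2\langle e_0,e\rangle,\qquad S=\psi(\alpha)+\frac{\delta^2}{\alpha}.$$

By the spectral theorem, $\psi$ is continuous and nondecreasing, $\psi(\beta)/\beta$ is nonincreasing, and $\psi\le\|e_0\|^2$. If $e_0\in\mathcal N(T)^\perp$, then $\psi(\beta)\to0$ as $\beta\to0$. The scaling in (1.6) gives

$$\|e_0\|^2\le2\psi(\alpha(0)),\qquad \|r(0)\|\le\sqrt{\alpha(0)}\,\|e_0\|+\delta. \tag{2.1}$$

**Lemma 2.1.** *For every $\beta>0$,*

$$|\langle e_0,e\rangle|\le\kappa\|e\|^2+2\sqrt{\psi(\beta)}\Big(\|e\|^2+\frac{\|F(x(t))-y\|^2}{\beta}\Big)^{1/2}. \tag{2.2}$$

*Consequently, for every $\varepsilon>0$,*

$$|\langle e_0,e\rangle|\le\kappa\|e\|^2+2\sqrt{\psi(\alpha)}\Big(\sqrt N+\frac{\delta}{\sqrt\alpha}\Big)\le\kappa\|e\|^2+\varepsilon N+(1+\varepsilon^{-1})S. \tag{2.3}$$

*Proof.* Condition (1.10) for the pair $(x(t),x^\dagger)$ provides $k$ with $\|k-e\|\le K\|e\|^2$ and $\|Tk\|\le2\|F(x(t))-y\|$. Then $\|k\|\le2\|e\|$ and $|\langle e_0,e-k\rangle|\le\kappa\|e\|^2$. Moreover,

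$$|\langle e_0,k\rangle|\le\|(\beta I+A)^{-1/2}e_0\|\,\|(\beta I+A)^{1/2}k\|=\sqrt{\psi(\beta)}\,\big(\|k\|^2+\|Tk\|^2/\beta\big)^{1/2}.$$

This proves (2.2). Taking $\beta=\alpha$ and using the triangle inequality and Young's inequality gives (2.3). ∎

Next apply (1.10) to the pair $(x^\dagger,x(t))$ and change the sign of the resulting vector. We obtain $h$ with

$$\|h-e\|\le K\|e\|^2,\qquad \|F(x(t))-y-T_th\|\le\eta\|F(x(t))-y\|. \tag{2.4}$$

With $u:=r-T_th$, it follows that

$$\|h-e\|\le\kappa\|e\|,\qquad |\langle e_0,h-e\rangle|\le\kappa\|e\|^2,\qquad \|u\|\le\eta\|r\|+2\delta. \tag{2.5}$$

The vector $h$ is used only at fixed times, so no regularity in $t$ is needed. Equation (1.3) is equivalent to

$$\langle r+T_t\dot x,T_tp\rangle+\alpha\langle e+\dot x-e_0,p\rangle=0\qquad\text{for all }p\in X. \tag{2.6}$$

**Lemma 2.2.** *We have*

$$\alpha\dot V=c(t)\|r\|^2-2Q. \tag{2.7}$$

*For every $h$ satisfying (2.4) and every $0<s\le1$,*

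$$Q\ge2s\langle r,T_th\rangle-s^2\|T_th\|^2+s\alpha\big[(1-3\kappa)\|e\|^2-2\langle e_0,e\rangle\big]. \tag{2.8}$$

*In particular,*

$$Q\ge\|r\|^2-(\eta\|r\|+2\delta)^2+\alpha\big[(1-3\kappa)\|e\|^2-2\langle e_0,e\rangle\big]. \tag{2.9}$$

*Proof.* Differentiation gives

$$\alpha\dot V=c(t)\|r\|^2+2\langle r,T_t\dot x\rangle+2\alpha\langle e-e_0,\dot x\rangle.$$

Thus (2.7) follows from (2.6) with $p=\dot x$.

Expanding $\|T_t(\dot x+p)\|^2+\alpha\|\dot x+p\|^2\ge0$ and using (2.6), we find

$$Q\ge2\langle r,T_tp\rangle-\|T_tp\|^2+\alpha\big[2\langle e-e_0,p\rangle-\|p\|^2\big].$$

Take $p=sh$. By (2.5),

$$2s\langle e,h\rangle-s^2\|h\|^2\ge s\big(\|e\|^2-\|h-e\|^2\big)\ge s(1-\kappa)\|e\|^2$$

and $\langle e_0,h\rangle\le\langle e_0,e\rangle+\kappa\|e\|^2$. This proves (2.8). For $s=1$, the first two terms on its right equal $\|r\|^2-\|u\|^2$, which gives (2.9). ∎

The next result shows that, up to a noise term, the trajectory is never farther from $x_0$ than $x^\dagger$ is. This will exclude a small residual at a point with a large error.

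**Proposition 2.3.** *Assume*

$$2\eta+c_\alpha<1,\qquad K\rho\le1/8. \tag{A}$$

*Then*

$$\|e\|^2\le2\langle e_0,e\rangle+C\frac{\delta^2}{\alpha}. \tag{2.10}$$

*Moreover, with $\Lambda=2$,*

$$N\le CS,\qquad \|e\|\le\Lambda\|e_0\|+C\frac{\delta}{\sqrt\alpha}. \tag{2.11}$$

*Proof.* Put $m=1-c_\alpha$ and $\mu=(m-\eta)/2$, so that $m>2\eta$ and $0<\mu<1/2$. Consider

$$G=\mu\frac{\|r\|^2}{\alpha}+\frac12\|e\|^2-\langle e_0,e\rangle.$$

With $\ell=r+T_t\dot x$ and $w=e+\dot x$, we compute

$$\dot G+G=\frac\mu\alpha\big[2\langle r,\ell\rangle-(1-c(t))\|r\|^2\big]+\langle e,w\rangle-\frac12\|e\|^2-\langle e_0,w\rangle.$$

In (2.6) take $p=\dot x+h=w+(h-e)$, for which $T_tp=\ell-u$. This gives

$$\langle e_0,w\rangle=\frac1\alpha\langle\ell,\ell-u\rangle+\|w\|^2+\langle w-e_0,h-e\rangle.$$

Substituting, and using (2.5) and $2\mu+\eta=m$, we obtain

$$\begin{aligned}\dot G+G\le{}&\frac1\alpha\Big[(m\|r\|+2\delta)\|\ell\|-\|\ell\|^2-\mu m\|r\|^2\Big]\\&+\Big[(1+\kappa)\|e\|\|w\|-\|w\|^2-\big(\tfrac12-\kappa\big)\|e\|^2\Big].\end{aligned}$$

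The second bracket is nonpositive, because $(1+\kappa)^2/4\le1/2-\kappa$ for $\kappa\le1/8$. Maximizing over $\|\ell\|$ bounds the first bracket by

$$-\frac{m(m-2\eta)}4\|r\|^2+m\delta\|r\|+\delta^2\le\Big(1+\frac{m}{m-2\eta}\Big)\delta^2.$$

Hence $\dot G+G\le C\delta^2/\alpha$. By (2.1),

$$G(0)\le\mu\Big(\|e_0\|+\frac{\delta}{\sqrt{\alpha(0)}}\Big)^2-\frac12\|e_0\|^2\le\frac{\mu}{1-2\mu}\,\frac{\delta^2}{\alpha(0)}.$$

Since $1/\alpha$ is nondecreasing, integration gives $G\le C\delta^2/\alpha$, and (2.10) follows.

Inequality (2.10) can be written as $\|e-e_0\|^2\le\|e_0\|^2+C\delta^2/\alpha$, which yields the second estimate in (2.11). Finally, the bound on $G$ and (2.3) give

$$\min\{\mu,3/8\}\,N\le\varepsilon N+(C+\varepsilon^{-1})S.$$

Choosing $\varepsilon=\frac12\min\{\mu,3/8\}$ proves the first estimate. ∎

For larger cone constants we use $V$ in place of $G$.

**Proposition 2.4.** *Assume*

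$$\eta^2+c_\alpha<1,\qquad K\rho\le(1-\eta^2-c_\alpha)/18. \tag{B}$$

*Then (2.11) holds with a constant $\Lambda\ge2$ depending only on $\eta$ and $c_\alpha$.*

*Proof.* Put $\gamma=1-\eta^2$ and $\varepsilon=(\gamma-c_\alpha)/18$, so that $\kappa\le\varepsilon\le1/18$. By (2.3),

$$|V-N|=2|\langle e_0,e\rangle|\le4\varepsilon N+CS. \tag{2.12}$$

Since $(\eta\|r\|+2\delta)^2\le(\eta^2+\varepsilon)\|r\|^2+C\delta^2$, inequalities (2.9) and (2.12) give $Q/\alpha\ge(\gamma-7\varepsilon)N-CS$. Therefore, by (2.7) and (2.12),

$$\dot V+\gamma V\le\big[c_\alpha-2(\gamma-7\varepsilon)+\gamma+4\varepsilon\big]N+CS=CS.$$

From (2.1) we have $V(0)\le2S(0)$. The monotonicity of $\psi(\beta)/\beta$ and (1.5) imply $S(s)\le\exp(c_\alpha(t-s))S(t)$ for $s\le t$. As $\gamma>c_\alpha$, it follows that

$$V(t)\le2\exp(-\gamma t)S(0)+C\int_0^t\exp(-\gamma(t-s))S(s)\,ds\le CS(t).$$

Now (2.12) gives $N\le CS$. The second estimate in (2.11) follows from $\psi\le\|e_0\|^2$. ∎

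## 3. Existence of the stopping times

In this section (A) or (B) is assumed, and $\Lambda$ is the corresponding constant in (2.11).

The admissible values of $\tau$ depend only on the cone constant near $x^\dagger$. To express this, fix $0\le\eta_0\le\eta$ and $0<\rho_0\le\rho$ such that

$$\text{(1.10) holds on }B_{\rho_0}\text{ with constants }\eta_0\text{ and }K,\qquad \tau>(1-\eta_0^2)^{-1/2}. \tag{3.1}$$

The first part always holds for $\eta_0=\eta$ and $\rho_0=\rho$.

**Lemma 3.1.** *There are $\epsilon\in(0,1]$ and $L>0$, depending only on $\eta,c_\alpha,\eta_0,\tau$, such that $1+\sqrt2\,\epsilon\le\tau$ and the following holds. Suppose that at every point of an interval $[t_1,t_2]\subset[0,t_{\max})$ the inequality in (1.11) fails and*

$$\alpha\psi(\alpha)\le\epsilon^2\delta^2,\qquad \|e\|<\rho_0.$$

*Then $t_2-t_1<L$.*

*Proof.* The constants $C$ and $C_1$ in this proof are independent of $\epsilon\in(0,1]$. On $[t_1,t_2]$, estimate (2.11) gives $\alpha N\le C\delta^2$. The first inequality in (2.3) then gives

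$$2\alpha|\langle e_0,e\rangle|\le\tfrac14\alpha\|e\|^2+C_1\epsilon\delta^2. \tag{3.2}$$

In particular $|\alpha V|\le C\delta^2$.

Put $b=(1-\eta_0^2-\tau^{-2})/2\in(0,1/2)$. We claim that

$$Q\ge\big(b^2/16-C_1\epsilon\big)\delta^2\qquad\text{on }[t_1,t_2]. \tag{3.3}$$

This is clear where $Q>\tau^2\delta^2$. At any other point we have $\|r\|>\tau\delta$. Choose $h$ as in (2.4) with $\eta_0$ in place of $\eta$, and write $\bar r=F(x(t))-y$. Since $\|r-\bar r\|\le\delta$,

$$\begin{aligned}2\langle r,T_th\rangle&\ge2\langle r,\bar r\rangle-2\eta_0\|r\|\|\bar r\|\\&\ge\|r\|^2+\|\bar r\|^2-\delta^2-2\eta_0\|r\|\|\bar r\|\\&\ge(1-\eta_0^2)\|r\|^2-\delta^2\ \ge\ 2b\|r\|^2.\end{aligned}$$

Also $\|T_th\|\le2\|\bar r\|\le4\|r\|$. Thus (2.8) with $s=b/16$, together with (3.2), gives $Q\ge b^2\|r\|^2/16-C_1\epsilon\delta^2$. This proves (3.3).

By (2.7), (3.2), (3.3) and $0\le c(t)\le1$,

$$\frac{d}{dt}(\alpha V)=-c(t)\alpha\big(\|e\|^2-2\langle e_0,e\rangle\big)-2Q\le\big(3C_1\epsilon-b^2/8\big)\delta^2.$$

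Fix $\epsilon\in(0,1]$ with $3C_1\epsilon\le b^2/16$ and $1+\sqrt2\,\epsilon\le\tau$. Then $\alpha V$ decreases at a rate of at least $b^2\delta^2/16$. Since $|\alpha V|\le C\delta^2$, the length of the interval is bounded as asserted. ∎

If $e_0\ne0$, the function $\beta\psi(\beta)$ increases continuously and strictly from $0$ to $\infty$. We define $\beta_\delta$ by $\beta_\delta\psi(\beta_\delta)=\epsilon^2\delta^2$. For $\beta\ge\beta_\delta$ we have $\psi(\beta)\ge\psi(\beta_\delta)$, and for $\beta\le\beta_\delta$ we have $\delta^2/\beta\ge\psi(\beta_\delta)$. Therefore

$$\frac{\epsilon^2\delta^2}{\beta_\delta}=\psi(\beta_\delta)\le\mathcal E(\delta)^2. \tag{3.4}$$

**Proposition 3.2.** *There is $C_0>0$, depending only on $\eta,c_\alpha,\eta_0,\tau$, such that if*

$$C_0\,\mathcal E(\delta)<\min\{\rho_0,\ \rho-\Lambda\|e_0\|\}, \tag{3.5}$$

*then both stopping times exist and $t_\delta\le\hat t_\delta<t_{\max}$. Moreover, at least one of the following holds:*

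(i) *$\hat t_\delta=0$ and $\|e_0\|\le\sqrt2\,\mathcal E(\delta)$;*

(ii) *$e_0\neq0$ and $\delta/\sqrt{\alpha(t)}\le C\mathcal E(\delta)$ for $0\le t\le\hat t_\delta$.*

*Proof.* At $t=0$, equation (2.6) with $p=\dot x$ gives $Q\le\|r\|\sqrt Q$. Thus (1.4) and (1.11) are equivalent at $t=0$, and (i) holds if $e_0=0$.

Let $e_0\ne0$. If $\beta_\delta\ge\alpha(0)$, then (2.1) and (3.4) give

$$\|r(0)\|\le(1+\sqrt2\,\epsilon)\delta\le\tau\delta,\qquad \|e_0\|^2\le2\psi(\beta_\delta)\le2\mathcal E(\delta)^2,$$

so again (i) holds.

Otherwise choose $t_*$ with $\alpha(t_*)=\beta_\delta$. By (1.5) and (3.4),

$$\frac{\delta}{\sqrt{\alpha(t)}}\le\epsilon^{-1}\exp(L/2)\,\mathcal E(\delta)\qquad\text{for }0\le t\le t_*+L. \tag{3.6}$$

For $t\ge t_*$ we also have $\psi(\alpha(t))\le\mathcal E(\delta)^2$. Hence (2.11) provides $C_0$ such that, for $t<t_{\max}$,

$$\|e(t)\|\le\begin{cases}\Lambda\|e_0\|+C_0\mathcal E(\delta),&0\le t\le t_*+L,\\ C_0\mathcal E(\delta),&t_*\le t\le t_*+L.\end{cases}$$

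Under (3.5), the first bound keeps the trajectory away from $\partial B_\rho$, so $t_{\max}>t_*+L$. The second bound places it in $B_{\rho_0}$ on $[t_*,t_*+L]$, where also $\alpha\psi(\alpha)\le\epsilon^2\delta^2$. By Lemma 3.1, (1.11) holds somewhere on this interval. By continuity the first times $t_\delta\le\hat t_\delta\le t_*+L$ exist, and (3.6) gives (ii). ∎

## 4. Convergence and error bounds

We can now prove the main result.

**Theorem 4.1.** *Assume (1.2), (1.5), (1.6), the relaxed cone condition (1.10) on $B_\rho$, and (3.1). Consider either of the following cases.*

(A) *$2\eta+c_\alpha<1$, $K\rho\le1/8$, $\Lambda=2$, and $\bar t_\delta$ is the time $t_\delta$ given by the discrepancy principle (1.4).*

(B) *$\eta^2+c_\alpha<1$, $K\rho\le(1-\eta^2-c_\alpha)/18$, $\Lambda$ is the constant of Proposition 2.4, and $\bar t_\delta$ is the time $\hat t_\delta$ given by (1.11).*

*There are constants $C_0$ and $C$, depending only on $\eta,c_\alpha,\eta_0,\tau$, such that whenever (3.5) holds, $\bar t_\delta$ is well defined and*

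$$\|x^\delta(\bar t_\delta)-x^\dagger\|\le C\,\mathcal E(\delta). \tag{4.1}$$

*If $\Lambda\|e_0\|<\rho$ and $e_0\in\mathcal N(T)^\perp$, then (3.5) holds for all small $\delta$, and $x^\delta(\bar t_\delta)\to x^\dagger$ as $\delta\to0$. If moreover $e_0=A^\nu\omega$ with $0<\nu\le1/2$, then for these $\delta$*

$$\|x^\delta(\bar t_\delta)-x^\dagger\|\le C\|\omega\|^{1/(1+2\nu)}\delta^{2\nu/(1+2\nu)}. \tag{4.2}$$

*Proof.* Condition (3.5) implies $\|e_0\|<\rho$, so Proposition 3.2 applies. In its case (i), estimate (4.1) is immediate. Assume (ii), and evaluate all quantities at $t=\bar t_\delta$. We have

$$\tfrac12\|e\|^2\le2|\langle e_0,e\rangle|+C\delta^2/\alpha. \tag{4.3}$$

In case (A) this follows from (2.10). In case (B) it follows from (2.9), since $Q\le\tau^2\delta^2$ and $\|r\|\le\tau\delta$.

In both cases $\|F(x(\bar t_\delta))-y\|\le(\tau+1)\delta$. Applying (2.2) with $\beta=\beta_\delta$ and using (3.4), we get

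$$2|\langle e_0,e\rangle|\le\tfrac14\|e\|^2+4\mathcal E(\delta)\|e\|+C\mathcal E(\delta)^2.$$

Together with (4.3) and (ii), this gives $\|e\|^2\le16\,\mathcal E(\delta)\|e\|+C\mathcal E(\delta)^2$, and (4.1) follows.

If $e_0\in\mathcal N(T)^\perp$, then $\mathcal E(\delta)^2\le\psi(\delta)+\delta\to0$. This proves the convergence statement. If $e_0=A^\nu\omega$ with $\omega\neq0$, then $\psi(\beta)\le\beta^{2\nu}\|\omega\|^2$. The choice $\beta=(\delta/\|\omega\|)^{2/(1+2\nu)}$ in (1.12) gives (4.2). The case $\omega=0$ is trivial. ∎

Since $\mathcal E(\delta)\le\|e_0\|$, estimate (4.1) holds for every $\delta>0$ when $(\Lambda+C_0)\|e_0\|<\rho_0$.

The estimate also covers general source conditions, including logarithmic ones. Suppose $e_0=\varphi(A)\omega$, where $\varphi\ge0$ is nondecreasing and $\varphi(\lambda)/\sqrt\lambda$ is nonincreasing. Then $\beta\varphi(\lambda)^2/(\beta+\lambda)\le\varphi(\beta)^2$ for all $\lambda\ge0$, and so

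$$\mathcal E(\delta)\le\inf_{\beta>0}\big(\|\omega\|\varphi(\beta)+\delta/\sqrt\beta\,\big).$$

We next specialize the theorem to the two classical conditions on $F'$.

**Corollary 4.2.** *Assume (1.2), (1.5) with $c_\alpha<1$, and (1.6). Let $e_0\in\mathcal N(T)^\perp$ and $2\|e_0\|<\rho$. Suppose that either*

(a) *(1.7) holds and $(K_0+K_1)\|e_0\|<(1-c_\alpha)/(3-c_\alpha)$, or*

(b) *(1.9) holds and $K_2\|e_0\|<1/8$.*

*Then, for every $\tau>1$, the time $t_\delta$ is well defined for all small $\delta$, and $x^\delta(t_\delta)\to x^\dagger$. For these $\delta$, estimate (4.1) holds at $t_\delta$, and so does (4.2) if $e_0=A^\nu\omega$ with $0<\nu\le1/2$.*

*Proof.* We may decrease $\rho$ to any number larger than $2\|e_0\|$. For a pair $x,z$ as in (1.10) we have $\|x-z\|<\rho$. Put

$$R=F(x)-F(z)-F'(z)(x-z)=\int_0^1\big[F'(z+s(x-z))-F'(z)\big](x-z)\,ds.$$

(a) Condition (1.7) gives $\|R\|\le a\|F'(z)(x-z)\|$ with $a=(K_0+K_1)\rho/2$. Choose $\rho$ so that $a<(1-c_\alpha)/(3-c_\alpha)$. Then (1.10) holds with $K=0$ and $\eta=a/(1-a)<(1-c_\alpha)/2$, so (A) is satisfied. On a smaller ball $B_{\rho_0}$ the same argument makes $\eta_0$ as small as we wish. Hence (3.1) can be met for every $\tau>1$.

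(b) Condition (1.9) gives $|\langle R,v\rangle|\le\frac12K_2\|x-z\|^2\|F'(z)^*v\|$ for all $v\in Y$. By the Riesz representation theorem, $R=F'(z)k$ for some $k$ with $\|k\|\le\frac12K_2\|x-z\|^2$. Thus (1.10) holds with $h=x-z+k$, $\eta=0$ and $K=K_2/2$. Choosing $\rho$ with $K_2\rho\le1/4$ gives (A), and (3.1) holds with $\eta_0=0$. ∎

We do not know whether the velocity test in (1.11) can be omitted in case (B).

## 5. Examples

The first two examples verify (1.10). The other three show limits to extending Theorem 4.1. The canonical basis of $\ell^2$ is denoted by $(f_j)_{j\ge0}$.

**Example 5.1 (changes of variables).** Let $F=\Phi\circ B\circ\Psi$, where $B$ is a bounded linear operator from $X$ to a Hilbert space $Z$. Let $\Psi$ (with values in $X$) and $\Phi$ (with values in $Y$) have Lipschitz derivatives near $x^\dagger$ and $B\Psi(x^\dagger)$, respectively. Assume that $\Psi'(x^\dagger)$ is boundedly invertible and that $\Phi'(B\Psi(x^\dagger))$ is bounded below.

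For $x,z$ near $x^\dagger$, set

$$h=\Psi'(z)^{-1}(\Psi(x)-\Psi(z)),\qquad v=B(\Psi(x)-\Psi(z)).$$

Then $\|h-(x-z)\|\le K\|x-z\|^2$ with a fixed $K$, and $F'(z)h=\Phi'(B\Psi(z))v$. Hence $F(x)-F(z)-F'(z)h=O(\|v\|^2)$, while $\|F(x)-F(z)\|$ is at least a fixed multiple of $\|v\|$. So for every $\eta\in(0,1)$, condition (1.10) holds with this $K$ on all sufficiently small balls. With the scaling (1.6), case (A) of Theorem 4.1 therefore applies locally for every $c_\alpha<1$ and $\tau>1$.

A simple instance is $F(s_1,s_2)=(\sigma,\sigma^2)$ with $\sigma=s_1+s_2^2$ and $x^\dagger=0$. It violates (1.8), because the solution set is a parabola. It violates (1.9), because the range of $F'$ varies with $\sigma$.

**Example 5.2 (a potential from partial data).** Let $\Omega$ be a smooth bounded domain in $\mathbb R^2$ or $\mathbb R^3$. Given $f\in L^2(\Omega)$ and $g\in H^{3/2}(\partial\Omega)$, let $u(a)$ solve

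$$-\Delta u+au=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega.$$

Suppose that $0\le a^\dagger\in L^\infty(\Omega)$ and that $u^\dagger=u(a^\dagger)$ is positive on $\overline\Omega$. Take $X=L^2(\Omega)$ and $F(a)=Mu(a)$, where $M:H^2(\Omega)\to Y$ is any bounded linear observation operator. This includes values on a subdomain, Neumann data on part of the boundary, and finitely many point values.

The operator $\mathcal L=-\Delta+a^\dagger$ is an isomorphism from $H^2\cap H_0^1$ onto $L^2$. Since $H^2\subset L^\infty$, a Neumann series shows that $a\mapsto u(a)\in H^2$ is analytic near $a^\dagger$. We use the factorization familiar from the theory of range invariance (cf. [11]):

$$u(a)=u^\dagger-\mathcal L^{-1}\Psi(a),\qquad \Psi(a)=(a-a^\dagger)u(a).$$

Here $\Psi'(a^\dagger)$ is multiplication by $u^\dagger$, which is invertible on $L^2$. So Example 5.1 applies. It still applies if the measurements pass through a nonlinear response $\Phi$ of the kind described there.

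Conditions (1.7) and (1.8) can fail here. Let $Mu=u|_{\Omega_0}\in L^2(\Omega_0)$, where $\Omega_0\subset\Omega$ is open and both $\Omega_0$ and $\Omega\setminus\overline{\Omega_0}$ are nonempty. For $\varphi\in C_c^\infty(\Omega\setminus\overline{\Omega_0})$ and small $s$, put

$$a_s=a^\dagger-\frac{s\,\mathcal L\varphi}{u^\dagger+s\varphi}.$$

Then $u(a_s)=u^\dagger+s\varphi$, so $F(a_s)=F(a^\dagger)$. Let $p=\mathcal L^{-1}1_{\Omega_0}$, which is positive in $\Omega$ by the strong maximum principle. Since $Tv=-M\mathcal L^{-1}(u^\dagger v)$, we have

$$\int_{\Omega_0}T(a_s-a^\dagger)=-s^2\int_\Omega\frac{p}{u^\dagger}\,\varphi\,\mathcal L\varphi+O(s^3).$$

Take $\varphi(\xi)=\phi(\xi)\cos(j\xi_1)$ with a fixed nonzero $\phi\in C_c^\infty(\Omega\setminus\overline{\Omega_0})$. The last integral is then $\frac12j^2\int p\phi^2/u^\dagger+o(j^2)$, which is nonzero for large $j$. Thus $T(a_s-a^\dagger)\ne0$ for small $s\ne0$. Consequently (1.8) fails in every neighbourhood of $a^\dagger$ for every $\eta$, and so does (1.7).

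**Example 5.3 (the theorem fails for the iteration).** Fix $q\in(0,1)$ and $\tau>1$. Let $X=Y=\mathbb R\times\ell^2$ and

$$F(s,\xi)=(s+\|\xi\|^2,\ B\xi),\qquad Bf_j=q^{j/2}f_j.$$

Take $x^\dagger=0$ and $x_0=(0,\xi_0)$, where $\xi_0=\varepsilon\sum_jq^{j/8}f_j$. Then (1.9) holds with $K_2=2$, we have $\|F'\|\le2$ on $B_{1/8}$, and $e_0\in\mathcal R(A^\nu)$ for $0<\nu<1/8$. For small $\varepsilon>0$ and $\log(1/q)<1$, Corollary 4.2 applies to (1.3) with $\alpha(t)=4q^t$.

We show that, for every $q$ and all sufficiently small $\varepsilon$, Bakushinskii's iteration with $\alpha_k=4q^k$ and the discrepancy principle does not converge as $\delta\to0$. Let $n\ge1$, $\delta=\varepsilon q^{n/2}$ and $y^\delta=(0,-\delta f_n)$. The constants implied by $\lesssim$ and $\gtrsim$ depend only on $q$.

The iterate $x_{k+1}=(s_{k+1},\xi_{k+1})$ minimizes

$$\big(s+2\langle\xi_k,\xi\rangle-\|\xi_k\|^2\big)^2+\|B\xi+\delta f_n\|^2+\alpha_k\big(s^2+\|\xi-\xi_0\|^2\big).$$

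Put $b_k=2\langle\xi_k,\xi_{k+1}\rangle-\|\xi_k\|^2$ and $p_k=(\alpha_kI+B^2)^{-1}(\alpha_k\xi_0-\delta Bf_n)$. The optimality conditions are

$$s_{k+1}=-\frac{b_k}{1+\alpha_k},\qquad \xi_{k+1}=p_k-\frac{2\alpha_kb_k}{1+\alpha_k}(\alpha_kI+B^2)^{-1}\xi_k.$$

They imply

$$\|\xi_{k+1}-p_k\|\le2\|\xi_k\|^2\big(2\|\xi_{k+1}\|+\|\xi_k\|\big) \tag{5.1}$$

and, for the first component of the residual,

$$s_{k+1}+\|\xi_{k+1}\|^2=\frac{\alpha_k\|\xi_{k+1}\|^2+\|\xi_{k+1}-\xi_k\|^2}{1+\alpha_k}\ge\frac15\|\xi_{k+1}-\xi_k\|^2. \tag{5.2}$$

Explicitly,

$$p_k=\varepsilon\sum_j\frac{4q^{j/8}}{4+q^{j-k}}f_j-\frac{\varepsilon}{1+4q^{k-n}}f_n. \tag{5.3}$$

Let $m_k=q^{k/8}+\min\{1,q^{n-k}\}$. Then $m_k\le2$ and $q\le m_{k+1}/m_k\le1/q$. Also $\|\xi_0\|\lesssim\varepsilon m_0$, and summing geometric series in (5.3) gives $\|p_k\|\lesssim\varepsilon m_k$. For small $\varepsilon$, induction in (5.1) now yields

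$$\|\xi_k\|\lesssim\varepsilon m_k,\qquad \|\xi_{k+1}-p_k\|\lesssim\varepsilon^3m_k\qquad(k\ge0). \tag{5.4}$$

Both terms in (5.3), taken with their signs, are coordinatewise nonincreasing in $k$. The coordinates $j=k$ and $j=n$ therefore show that $\|p_k-p_{k-1}\|\gtrsim\varepsilon m_k$ for $1\le k\le n$. The coordinate $j=0$ gives $\|p_0-\xi_0\|\ge\varepsilon/5$. By (5.4), for small $\varepsilon$,

$$\|\xi_{k+1}-\xi_k\|\gtrsim\varepsilon m_k\ge\varepsilon q^{n/8}\qquad(0\le k\le n).$$

By (5.2) and $\|F(x_0)-y^\delta\|\ge\varepsilon^2$, the residuals of $x_0,\dots,x_{n+1}$ are all $\gtrsim\varepsilon^2q^{n/4}$. For large $n$ they exceed $\tau\delta=\tau\varepsilon q^{n/2}$, so none of these iterates is accepted.

For $k\ge n$, the $n$th coordinate of $p_k$ has modulus at least $\varepsilon(1/5-q^{n/8})$. Hence $\|x_{k+1}-x^\dagger\|\ge\varepsilon/7$ for small $\varepsilon$ and large $n$. Along this sequence of noise levels, the iteration either never stops or stops with an error of at least $\varepsilon/7$.

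**Example 5.4 (the threshold for $\tau$).** Let $0<\eta<1$ and $1<\tau<(1-\eta^2)^{-1/2}$. Choose $\vartheta\in(0,\pi/2)$ with $\sin\vartheta<\eta$ and $\tau\cos\vartheta<1$. Take $X=\mathbb R$, $Y=\mathbb R^2$, $x^\dagger=0$, $x_0=1$, $\alpha(0)=4$ and $y^\delta=(0,\delta)$, where $z:=\delta\tan\vartheta<1$.

Let $v=\cos\vartheta\,(\cos\vartheta,\sin\vartheta)$ and $w=v-(1,0)$, so that $\|w\|=\sin\vartheta$. Choose $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=0$, $\chi'(0)=1$ and $|\chi'|\le1$, and define

$$F(x)=(x,0)+\varepsilon\chi\big((x-z)/\varepsilon\big)\,w.$$

Let $\varepsilon$ be small compared with $z$. Then $F(0)=0$ and $\|F'\|\le2$. On the support of the perturbation,

$$\|F(x)\|=z+O(\varepsilon),\qquad\|F(x)-F'(x)x\|\le z\sin\vartheta+O(\varepsilon),\qquad\|F(x)-F'(0)x\|=O(\varepsilon).$$

So (1.10) holds on every ball with constants $\eta$ and $K=0$. Also $\mathcal E(\delta)\le\sqrt{2\delta}$.

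At $x=z$ we have $\langle F'(z),F(z)-y^\delta\rangle=\langle v,(z,-\delta)\rangle=0$, so the right-hand side of (1.3) is positive there. The trajectory therefore stays in $(z,\infty)$, where

$$\|F(x)-y^\delta\|\ge\delta/\cos\vartheta-O(\varepsilon)>\tau\delta.$$

Thus for every small $\delta$ there is an operator satisfying (1.6) and (1.10), with the same constants, for which neither rule ever stops. Taking $\eta_0=\eta$ and $\rho_0=\rho>\Lambda$, we see that the threshold in (3.1) cannot be lowered.

**Example 5.5 (the bound on $c_\alpha$).** Let $F$ be the linear operator on $\ell^2$ with $Ff_j=\exp(-j/2)f_j$, so that $\eta=K=0$. Take $x^\dagger=0$, $x_0=f_0$ and $\alpha(t)=\exp(-t)$. Then $c_\alpha=1$, $e_0=A^{1/2}f_0$ and $\mathcal E(\delta)\le\sqrt{2\delta}$.

For $n\ge1$, let $\delta=n\exp(-n)/(2\tau)$ and $y^\delta=\delta f_n$. The coordinates $\zeta_j=\langle x^\delta(t),f_j\rangle$ satisfy

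$$\dot\zeta_0+\zeta_0=\frac{\alpha}{1+\alpha},\qquad \dot\zeta_n+\zeta_n=\frac{\delta\exp(-n/2)}{\alpha+\exp(-n)},\qquad \zeta_0(0)=1,\quad\zeta_n(0)=0.$$

Hence $\zeta_0(t)\ge(1+t/2)\exp(-t)>\tau\delta$ for $t\le n$, and neither rule stops before time $n$. For $t\ge n$, integrating the second equation over $[t-1,t]$ gives

$$\zeta_n(t)\ge\frac16\,\delta\exp(n/2)=\frac16\sqrt{\frac{n\delta}{2\tau}}.$$

The error is therefore not $O(\sqrt\delta)$. So (4.1) and (4.2) fail for $c_\alpha=1$, even for linear problems.
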